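\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\def\d{\partial}
\def\wh{\widehat}
\def\eps{\varepsilon}
\def\rT{{\rm T}}
\def\rd{{\rm d}}
\def\re{{\rm e}}
\def\bra{\langle}
\def\ket{\rangle}
\def\fM{{\mathfrak M}}
\def\fS{{\mathfrak S}}
\def\mS{{\mathbb S}}
\def\mL{{\mathbb L}}
\def\mK{{\mathbb K}}
\def\cA{{\mathcal A}}
\def\cB{{\mathcal B}}
\def\cC{{\mathcal C}}
\def\cF{{\mathcal F}}
\def\cH{{\mathcal H}}
\def\cK{{\mathcal K}}
\def\cO{{\mathcal O}}
\def\cU{{\mathcal U}}
\def\bC{{\mathbf C}}
\def\bJ{{\mathbf J}}
\def\bz{{\mathbf z}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\begin{frontmatter}

\title{{\bf Lower bounds for the Newton-like scheme in coherent quantum LQG control}}
\author{Claude}
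\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies the limits of the Newton-like scheme of Vladimirov and Petersen, which alternates Newton steps for the Hamiltonian of a coherent quantum controller with quasi-separated updates of its gains. We give a sharp lower bound for the nullity of the Hessian in the Newton step. It shows that this Hessian is singular at every critical point once the controller has more state variables than inputs. We then consider problems whose classical LQG controller is minimal and physically realizable. For these, a reduced Newton step and gain updates damped by a factor below $2/(\Lambda+2)$ converge locally, where $\Lambda$ is the peak spectral density of the field discarded by the controller. No order of the updates improves this guarantee by more than a constant factor: for certain physically realizable one-mode plants with arbitrarily large $\Lambda$, larger steps drive almost every trajectory out of a neighbourhood of the global optimum. This includes the undamped scheme. Finally, the number of alternations between the Hamiltonian and the gains needed to halve the excess cost has no uniform bound, even with arbitrary cost-decreasing updates.
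\end{abstract}

\end{frontmatter}

\section{Introduction}

Feedback can be applied to a quantum system without measuring it, by routing its output field through a second quantum system and back. When both systems are open quantum harmonic oscillators, the loop obeys linear quantum stochastic differential equations whose coefficients are tied by quadratic constraints of physical realizability (PR) \cite{JNP}. The Coherent Quantum Linear Quadratic Gaussian (CQLQG) problem \cite{NJP} asks for a stabilizing PR controller with the least mean square cost.

Vladimirov and Petersen \cite{VP} parameterized the controller by the matrix $R$ of its Hamiltonian and two gain matrices $b_1$, $b_2$. They showed that, for frozen closed-loop Gramians, the optimality conditions for the gains are two independent linear equations. This \textit{quasi-separation} suggested a scheme in which those equations are solved in alternation with Newton steps for $R$. The scheme is supported in \cite{VP} by two conditions: positive definiteness of the Hessian $\d_R^2E$ of the cost, and a spectral radius bound which makes the gain equations uniquely solvable. The best order of the updates and the further reducibility of the equations were left open.

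Subsequent algorithms use gradient descent, for which a convergence analysis is available \cite{SVP}, or homotopy \cite{VPh}. Both papers observe that symplectic symmetry makes the \textit{full} Hessian singular at an optimum. The classical analogue of this fact, together with ill-conditioned examples, is in \cite{ZTL}. These results concern neither the partial Hessian $\d_R^2E$ nor the alternation, and we know of no convergence or divergence theorem for the Newton-like scheme.

The present paper establishes three limits. First, for a controller with $n$ state variables and $m<n$ inputs, the nullity of $\d_R^2E$ at a critical point is at least $(n-m)(n-m+1)/2$, for every plant. The bound is attained in all dimensions, and the second order condition of \cite{VP} is satisfiable at a critical point exactly when $n\le m$.

Second, we determine up to a constant factor how much the gain updates must be damped in the worst case. We do so in the most favourable situation, where the classical LQG controller is itself minimal and PR. The answer depends on the peak spectral density $\Lambda$ of the output field which the controller discards, although this field does not enter the cost. Step sizes below $2/(\Lambda+2)$ give local convergence in any dimension, after the kernel is removed from the Newton step. Conversely, there are an absolute constant $\kappa$ and PR plants with arbitrarily large $\Lambda$ for which step sizes in $[\kappa/\Lambda,1]$ make the global optimum unstable under \textit{every} order of the updates. Both conditions of \cite{VP} hold in these examples. Throughout, both Gramians are recomputed after each step, and a step may comprise any subset of the three updates.

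Third, better updates cannot make the alternation uniformly fast. For one fixed PR plant and cost weights of ratio $\mu$, every descent method which changes $R$ and $(b_1,b_2)$ in turn needs at least a constant multiple of $\sqrt{\mu}$ steps to halve the excess cost from certain controllers arbitrarily near the optimum.

The gain update resembles the Anderson--Moore iteration for static output feedback, where the need for step size control is well known \cite{MT}. Our instability proof combines the invariant cone method \cite{KH} with product sets which survive any order of updates, an idea from chaotic relaxation \cite{CM}. Physical realizability of Kalman-type estimators has been studied in \cite{AMPJM}.

The paper proceeds as follows. Sections~\ref{sec:problem} and \ref{sec:scheme} recall the problem and the scheme. Section~\ref{sec:sep} introduces exactly separated problems. Section~\ref{sec:null} bounds the nullity of the Hessian, and Section~\ref{sec:damp} gives the sufficient damping. Section~\ref{sec:family} describes a family of one-mode plants, which yields the lower bounds of Sections~\ref{sec:div} and \ref{sec:slow}. The appendices treat minimizing sequences and the construction of PR plants.

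\section{Quantum plant, controller and cost}\label{sec:problem}

Following \cite{VP}, we consider the plant and controller
\begin{align*}
 \rd x&=Ax\rd t+B_1\rd w+B_2\rd\eta, & \rd y&=Cx\rd t+D\rd w,\\
 \rd\xi&=a\xi\rd t+b_1\rd\omega+b_2\rd y, & \rd\eta&=\zeta\rd t+\rd\omega,\qquad \zeta=c\xi .
\end{align*}
The states $x$, $\xi$ have dimension $n$, and $w$, $\omega$, $y$ have dimensions $m_1$, $m_2$, $p$. All these numbers are even and positive, and $m:=m_2+p$. The quantum Wiener processes $w$, $\omega$ are independent, and their Ito matrices have identity real parts. We use the standard feedthrough $D=[I_p\ \ 0]$.

Let $\bJ:=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, and let $J_0,J_1,J_2,J_3$ be the matrices $I\otimes\bJ$ of orders $n,m_1,m_2,p$. The plant is PR if
\begin{equation}\label{PRplant}
 AJ_0+J_0A^\rT+B_1J_1B_1^\rT+B_2J_2B_2^\rT=0,\qquad J_0C^\rT+B_1J_1D^\rT=0 .
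\end{equation}
Our general results do not need (\ref{PRplant}), but all our examples satisfy it. With $b:=[b_1\ \ b_2]$ and $J:=\diag(J_2,J_3)$, the controller is PR if
\begin{equation}\label{PR}
 a\Theta+\Theta a^\rT+bJb^\rT=0,\qquad c\Theta+J_2b_1^\rT=0
\end{equation}
hold for $\Theta=J_0$. Equivalently,
\begin{equation}\label{param}
 a=J_0R+bJb^\rT J_0/2,\qquad c=J_2b_1^\rT J_0,
\end{equation}
where $R$ belongs to the space $\mS_n$ of real symmetric matrices. We identify a PR controller with $u:=(R,b)$. It has a second output field, which is not returned to the plant:
\begin{equation}\label{discard}
 \rd\eta'=c'\xi\rd t+\rd y,\qquad c':=J_3b_2^\rT J_0 .
\end{equation}

The cost $E$ is the steady-state mean square of $C_0x+D_0\zeta$, where $D_0$ has full column rank. It equals the squared $\cH_2$-norm of the system
$$
 \cA=\begin{bmatrix}A&B_2c\\ b_2C&a\end{bmatrix},\qquad
 \cB=\begin{bmatrix}B_1&B_2\\ b_2D&b_1\end{bmatrix},\qquad
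 \cC=\begin{bmatrix}C_0&D_0c\end{bmatrix},
$$
and is minimized over the \textit{stabilizing} $u$, for which $\cA$ is Hurwitz. The cost is invariant under the symplectic transformations
\begin{equation}\label{gauge}
 (R,b)\mapsto(\sigma^{-\rT}R\sigma^{-1},\sigma b),\qquad \sigma J_0\sigma^\rT=J_0,
\end{equation}
which act on $(a,b,c)$ by similarity. Their generators are $T=J_0S$ with $S\in\mS_n$.

\section{The Newton-like scheme}\label{sec:scheme}

Let $P$, $Q$ be the controllability and observability Gramians of $(\cA,\cB,\cC)$, and let $H:=QP$. The subscript $22$ marks their controller blocks. In terms of $\Phi:=(H_{22}J_0+J_0H_{22}^\rT)/2$, the quasi-separation operators of \cite{VP} are
\begin{equation}\label{fM}
\begin{aligned}
 \fM_1(X)&=\Phi XJ_2+Q_{22}X+J_0P_{22}J_0XJ_2D_0^\rT D_0J_2,\\
 \fM_2(X)&=\Phi XJ_3+Q_{22}X .
\end{aligned}
\end{equation}
They are self-adjoint for the Frobenius inner product $\bra\cdot,\cdot\ket$, and we put $\fM:=\fM_1\oplus\fM_2$. By \cite[Lemma~4]{VP}, they are positive definite if $Q_{22}\succ0$ and the spectral radius of $Q_{22}^{-1}\Phi$ is below one.

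A \textit{step} with sizes $\tau=(\tau_0,\tau_1,\tau_2)\in[0,1]^3$ is the map $\cF_\tau$ given by
\begin{equation}\label{step}
 R^+=R-\tau_0(\d_R^2E)^{-1}(\d_RE),\qquad
 b_k^+=b_k-\frac{\tau_k}{2}\fM_k^{-1}(\d_{b_k}E),\quad k=1,2 .
\end{equation}
The derivatives take (\ref{param}) into account, all quantities are evaluated at the current controller, and an update of size zero is omitted. The steps $(1,0,0)$, $(0,1,0)$, $(0,0,1)$ are the three assignments of \cite[Section~11]{VP}. Thus $\tau\in\{0,1\}^3$ performs any subset of them between two evaluations of the Gramians. A \textit{schedule} is an infinite sequence of step sizes. A trajectory \textit{breaks down} if it meets a nonstabilizing controller or requires a nonexistent inverse.

The maps $\cF_\tau$ are rational and commute with (\ref{gauge}). Indeed, Newton's method commutes with linear changes of variables, while (\ref{gauge}) replaces $\d_{b_k}E$ by $\sigma^{-\rT}\d_{b_k}E$ and $\fM_k$ by $\sigma^{-\rT}\fM_k(\sigma^{-1}\,\cdot\,)$.

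\section{Exactly separated problems}\label{sec:sep}

Without the constraints (\ref{PR}), the cost is minimized by the classical controller
\begin{equation}\label{LQG}
\begin{gathered}
 b_{*1}=B_2,\qquad b_{*2}=\wh PC^\rT+B_1D^\rT,\qquad a_*=A+B_2c_*-b_{*2}C,\\
 c_*=-(D_0^\rT D_0)^{-1}(B_2^\rT\wh Q+D_0^\rT C_0).
\end{gathered}
\end{equation}
Here, $\wh P$, $\wh Q$ solve the Riccati equations
\begin{equation}\label{ARE}
 A\wh P+\wh PA^\rT+B_1B_1^\rT=b_{*2}b_{*2}^\rT,\qquad
 A^\rT\wh Q+\wh QA+C_0^\rT C_0=c_*^\rT D_0^\rT D_0c_*
\end{equation}
and make $A_f:=A-b_{*2}C$ and $A_c:=A+B_2c_*$ Hurwitz \cite{ZDG}. We call the problem \textit{exactly separated} if these solutions exist and the realization (\ref{LQG}) is minimal and PR. In this case, $u_*$ denotes its parameter, $\cO$ its orbit under (\ref{gauge}), and $e(u):=E(u)-E(u_*)\ge0$ the \textit{excess cost}.

With $\bC:=\left[\begin{smallmatrix}0\\ C\end{smallmatrix}\right]$ of size $m\times n$, define the stable transfer functions
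$$
 F:=c_*(sI-A_f)^{-1},\quad G:=(sI-A_c)^{-1}b_*,\quad W:=I-FB_2,\quad \Xi:=I+\bC G .
$$
Since $a_*=A_f+B_2c_*=A_c-b_*\bC$, the resolvent identity gives
\begin{equation}\label{resolvent}
 Wc_*(sI-a_*)^{-1}=F,\qquad (sI-a_*)^{-1}b_*\Xi=G .
\end{equation}
Let $K:=c(sI-a)^{-1}b$. For $v=(\delta R,\delta b)$, we write $\delta a$, $\delta c$, $\delta K$ for the corresponding first variations at $u_*$.

\begin{lemma}\label{lem:hess}
In an exactly separated problem, $e(u_*+v)=h(v)+O(\|v\|^3)$, where
\begin{align}
 h(v)&=\|D_0W\,\delta K\,\Xi\|_2^2\label{h1}\\
 &=\big\|D_0\big(\delta c\,G+F\delta b+F(\delta a+\delta b_2C-B_2\delta c)G\big)\big\|_2^2 .\label{h2}
\end{align}
The kernel of $h$ is the tangent space of $\cO$ at $u_*$ and has dimension $n(n+1)/2$. At $u_*$, we have $\Phi=0$, $Q_{22}\succ0$ and
\begin{equation}\label{Mforms}
\begin{aligned}
 \bra\delta b_1,\fM_1(\delta b_1)\ket&=\|D_0F\delta b_1\|_2^2+\|D_0\delta c\,G\|_2^2,\\
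 \bra\delta b_2,\fM_2(\delta b_2)\ket&=\|D_0F\delta b_2\|_2^2 .
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
The cost is unchanged if $w$, $\omega$ are replaced by classical standard Wiener processes. Let $\wh x$ be the steady-state Kalman estimate of $x$, with innovation $\rd\nu=\rd y-C\wh x\rd t$. Then $(\omega,\nu)$ is a standard Wiener process. By the usual completion of squares, $e=\|D_0Z\|_2^2$ for any stabilizing controller, where $Z$ is the transfer function from $(\omega,\nu)$ to $\zeta-c_*\wh x$. The filter can be written in two ways:
$$
 \rd\wh x=(A_f\wh x+B_2\zeta)\rd t+b_*\begin{bmatrix}\rd\omega\\ \rd y\end{bmatrix}
 =(A_c\wh x+B_2(\zeta-c_*\wh x))\rd t+b_*\begin{bmatrix}\rd\omega\\ \rd\nu\end{bmatrix}.
$$
By the first form and (\ref{resolvent}), $W(K-K_*)$ maps $(\omega,y)$ to $\zeta-c_*\wh x$. The second form expresses $(\omega,y)$ through $(\omega,\nu)$. Together they give
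\begin{equation}\label{Z}
 Z=W(K-K_*)\big(\Xi+\bC(sI-A_c)^{-1}B_2Z\big).
\end{equation}
Linearization at $Z=0$ proves (\ref{h1}). By (\ref{resolvent}), $W\delta K\,\Xi=W\delta c\,G+F\delta a\,G+F\delta b\,\Xi$, which proves (\ref{h2}).

Since $W$ and $\Xi$ equal $I$ at infinity, $h(v)=0$ implies $\delta K=0$. Let $M_o$, $M_c$ be the observability and controllability matrices of (\ref{LQG}), which have rank $n$. The relation $\delta(M_oM_c)=0$ gives $\delta M_c=TM_c$ and $\delta M_o=-M_oT$ for a unique matrix $T$. Using also $\delta(M_oaM_c)=0$, we obtain
$$
 (\delta a,\delta b,\delta c)=(Ta_*-a_*T,\ Tb_*,\ -c_*T).
$$
The linearization of (\ref{PR}) now says that $TJ_0+J_0T^\rT$ is annihilated by the map
\begin{equation}\label{inj}
 \Theta\mapsto(a_*\Theta+\Theta a_*^\rT,\ c_*\Theta).
\end{equation}
This map is injective by observability, because an element of its kernel satisfies $c_*a_*^k\Theta=c_*\Theta(-a_*^\rT)^k=0$ for all $k$. Hence $T\in J_0\mS_n$, and $v$ is tangent to $\cO$. The converse follows from the invariance of $E$.

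The derivative of $E$ with respect to an unconstrained matrix $a$ is $2H_{22}$ \cite[Lemma~3]{VP}. It vanishes at the classical optimum, so that $\Phi=0$. There, $\xi=\wh x$ in the steady state, and $P_{22}$ is the controllability Gramian of $(A_c,b_*)$. In the noise-free optimal loop started at $x=0$, the difference $\xi-x$ evolves with the matrix $A_f$, and the output energy equals $\int_0^\infty|D_0c_*(\xi-x)|^2\rd t$ by (\ref{ARE}). Thus $Q_{22}$ is the observability Gramian of the observable pair $(D_0c_*,A_f)$. Substitution into (\ref{fM}) gives (\ref{Mforms}).
\end{proof}

The next two lemmas are proved in the appendices. The first makes sublevel sets of the cost local, and the second supplies our examples.

\begin{lemma}\label{lem:local}
In an exactly separated problem, the set of global minimizers is $\cO$. For every neighbourhood of $u_*$, there is $\bar e>0$ such that any stabilizing $u$ with $e(u)\le\bar e$ is taken into this neighbourhood by a transformation (\ref{gauge}).
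\end{lemma}

\begin{lemma}\label{lem:plant}
Let $u_*$ be a minimal PR controller for which $a_*$ and $a_*-b_{*1}c_*$ are Hurwitz. For all sufficiently large $\theta$, there is a PR plant with $m_1=p+2n$ and $C=O(1/\theta)$ which has the following property. For any $D_0$ of full column rank and $C_0=-D_0c_*$, the problem is exactly separated, and (\ref{LQG}) is the given controller.
\end{lemma}

\section{Degeneracy of the second order condition}\label{sec:null}

Freezing the gains does not remove all of the symmetry (\ref{gauge}). What remains forces a kernel on $\d_R^2E$.

\begin{theorem}\label{th:null}
{\rm (a)} For any plant, let $u=(R,b)$ be a stabilizing controller with $\d_RE=0$, and let $r:=\rank b\le m$. Then
\begin{equation}\label{null}
 \dim\ker\d_R^2E\ \ge\ (n-r)(n-r+1)/2 .
\end{equation}
If $r=m$, then $\d_bE=J_0b\Omega$ with an antisymmetric $\Omega$ of order $m$, so that the $nm$ gain equations reduce to the $m(m-1)/2$ equations $\Omega=0$.

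{\rm (b)} For all even $n,m_2,p\ge2$, there is an exactly separated problem with a PR plant such that $r=\min(n,m)$ and (\ref{null}) is an equality at $u_*$. If $n\ge m$, the Jacobian of $u\mapsto\d_RE$ at $u_*$ has rank exactly $m(m-1)/2$ less than the codimension $nm$ of $\cO$.
\end{theorem}

\begin{proof}
(a) We first show that $(a,b)$ is controllable. Otherwise, $f^*a=\lambda f^*$ and $f^*b=0$ for some $f\ne0$. By (\ref{PR}), $aJ_0f=-\overline\lambda J_0f$ and $cJ_0f=0$. Hence $[0\ \ f^*]$ is a left eigenvector of $\cA$ for $\lambda$, and $\left[\begin{smallmatrix}0\\ J_0f\end{smallmatrix}\right]$ is a right eigenvector for $-\overline\lambda$. This is impossible for a Hurwitz matrix.

The matrices $S\in\mS_n$ with $Sb=0$ form a space of dimension $(n-r)(n-r+1)/2$. For $T=J_0S$, the transformations $\sigma=\re^{\alpha T}$ fix $b$ and move $R$ along a curve of solutions of $\d_RE=0$. The velocity $\delta R$ of this curve therefore lies in $\ker\d_R^2E$, and $J_0\delta R=Ta-aT$. If $\delta R=0$, then $Ta^kb=a^kTb=0$ for all $k$, whence $T=0$. This proves (\ref{null}).

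Next, write $\d_bE=J_0L$. The gradient is normal to the orbit (compare \cite[Lemma~3]{SVP}). Since $\d_RE=0$, this gives $\bra L,Sb\ket=0$ for all $S\in\mS_n$, that is, $Lb^\rT=-bL^\rT$. If $r=m$, right multiplication by $b(b^\rT b)^{-1}$ shows that $L=b\Omega$ for some $\Omega$. Then $b(\Omega+\Omega^\rT)b^\rT=0$, so that $\Omega$ is antisymmetric.

(b) Let $R_0:=\diag(1,\ldots,n/2)\otimes I_2$, and let $\beta$ consist of $n/2$ copies of $I_2$ stacked vertically. The antisymmetric matrix $J_0R_0$ has simple spectrum, and $(J_0R_0,\beta)$ is controllable. Hence $a_0:=J_0R_0-\beta\beta^\rT/2$ is Hurwitz.

For $R=R_0$, $b_1=0$, $b_2=[\beta\ \ 0]$, we have $a=a-b_1c=a_0$. Thus the two Hurwitz conditions of Lemma~\ref{lem:plant} hold on a nonempty open set. For $R=R_0$, $b_1=[\beta\ \ 0]$, $b_2=0$, we have $a=a_0$ and $c=-b_1^\rT$, which is a minimal realization. Minimality therefore fails only on a proper algebraic set, and so does the condition $\rank b=\min(n,m)$. Choose $u_*$ satisfying all these requirements and apply Lemma~\ref{lem:plant}.

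Since $h\ge0$, the kernel of $\d_R^2E$ consists of those $\delta R$ for which $h(\delta R,0)=0$. By Lemma~\ref{lem:hess}, they are generated by $T=J_0S$ with $Sb_*=0$, and equality holds in (\ref{null}). Finally, a block row of a positive semi-definite matrix has the same rank as its diagonal block. For $n\ge m$, this rank is
$$
 n(n+1)/2-(n-m)(n-m+1)/2=nm-m(m-1)/2 .\qedhere
$$
\end{proof}

Thus $\d_R^2E\succ0$ can occur at a critical point if and only if $n\le m$. For example, with one field channel in each direction ($m=4$), the Newton step is undefined at every critical point of every plant with three or more modes.

\section{A sufficient amount of damping}\label{sec:damp}

Consider an exactly separated problem, and fix any complement $\mK$ of $\ker\d_R^2E(u_*)$ in $\mS_n$. The \textit{reduced Newton step} is Newton's step for the restriction of $E(\cdot,b)$ to $R+\mK$. It is the ordinary step when the kernel is trivial.

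In the optimal loop, the transfer function from $(\omega,\nu)$ to the discarded output (\ref{discard}) is
\begin{equation}\label{Ups}
 \Upsilon:=[0\ \ I_p]+(C+c'_*)G,\qquad\text{and we put}\quad \Lambda:=\|\Upsilon\|_\infty^2\ge1 .
\end{equation}
This is the peak of the symmetrized spectral density of $\eta'$, in units of the input noise level.

\begin{theorem}\label{th:damp}
Suppose the problem is exactly separated and $0<\alpha<2/(\Lambda+2)$. Alternate the reduced Newton step with the gain step $\cF_{(0,\alpha,\alpha)}$. Then, from every controller sufficiently close to $u_*$, the iterates converge at a geometric rate to a global minimizer.
\end{theorem}

\begin{proof}
Define the Schur complement $\fS\succeq0$ by $\bra\delta b,\fS(\delta b)\ket:=\min_{\delta R}h(\delta R,\delta b)$. Given $\delta b$, take the symmetric matrix
$$
 \delta R=\tfrac12J_0^\rT\big(b_{*1}J_2\delta b_1^\rT-\delta b_1J_2b_{*1}^\rT+\delta b_2J_3b_{*2}^\rT-b_{*2}J_3\delta b_2^\rT\big)J_0 .
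$$
Then (\ref{param}) gives $\delta a=B_2\delta c+\delta b_2c'_*$, and (\ref{h2}) becomes
$$
 h=\big\|D_0\delta c\,G+D_0F\delta b_1[I_{m_2}\ \ 0]+D_0F\delta b_2\Upsilon\big\|_2^2 .
$$
The norm of the last term is at most $\sqrt\Lambda\,\|D_0F\delta b_2\|_2$. The triangle and Cauchy--Schwarz inequalities, together with (\ref{Mforms}), yield
\begin{equation}\label{SM}
 0\preceq\fS\preceq(\Lambda+2)\fM .
\end{equation}

Split $\delta R=\delta R'+\delta R''$ into its components in the kernel and in $\mK$. The Jacobian of one cycle at $u_*$ has the form
$$
 (\delta R',\delta R'',\delta b)\mapsto\big(\delta R',\ \mathfrak L(\delta b),\ \delta b-\alpha\fM^{-1}\fS(\delta b)\big),
$$
where $\mathfrak L(\delta b)$ minimizes $h(\cdot,\delta b)$ over $\mK$. The eigenvalue $1$ has algebraic multiplicity $\dim\ker\d_R^2E+\dim\ker\fS=\dim\ker h=\dim\cO$. By (\ref{SM}), all other eigenvalues lie in $(-1,1)$.

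The cycle fixes the points of $\cO$ near $u_*$. Choose local coordinates $(v_1,v_2)$ in which this piece of $\cO$ is $\{v_2=0\}$. In a suitable norm and a small neighbourhood, $\|v_2^+\|\le\lambda\|v_2\|$ with $\lambda<1$, and $\|v_1^+-v_1\|=O(\|v_2\|)$. Summing a geometric series shows that trajectories which start close enough remain in the neighbourhood and converge geometrically to a point of $\cO$.
\end{proof}

\section{A family of one-mode plants}\label{sec:family}

Let $n=m_2=p=2$. In terms of the adjugate of a matrix, (\ref{param}) and (\ref{discard}) read
\begin{equation}\label{onemode}
 a=\bJ R-\tfrac12(\det b_1+\det b_2)I,\qquad c=-\adj b_1,\qquad c'=-\adj b_2 .
\end{equation}
For $0<\eps\le1/2$ and $\mu>0$, put $d:=2-\eps^2$, $\phi:=1-\eps^2$ and
\begin{equation}\label{family}
 R_*=0,\quad b_{*1}=\eps I,\quad b_{*2}=\diag(\eps^2,d/\eps^2),\quad D_0=\diag(1,\sqrt\mu).
\end{equation}
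Then $a_*=-I$, $c_*=-\eps I$ and $A_f=-\phi I$, so that Lemma~\ref{lem:plant} provides a PR plant for each large $\theta$. Here $F=-\eps(s+\phi)^{-1}I$ and $W=\frac{s+1}{s+\phi}I$. As $\theta\to\infty$, we have $G\to b_*/(s+1)$ in $\cH_2$ and $\cH_\infty$, and $\Xi\to I$ in $\cH_\infty$. The limit of $\Upsilon$ is
$$
 [0\ \ I]-(s+1)^{-1}[\eps\adj b_{*2}\ \ dI],
$$
whose $\cH_\infty$-norm is $2/\eps+O(1)$. Hence, for small $\eps$ and then large $\theta$,
\begin{equation}\label{Lam}
 3\le\eps^2\Lambda\le5 .
\end{equation}

We describe a deviation from $u_*$ by $X:=\bJ\delta R$, which is traceless, and by $\delta b_1=\eps U$, $\delta b_2=Vb_{*2}$. Put
$$
 t:=\Tr U,\quad \ell:=\Tr V,\quad (z_{jk}):=\adj U+V,\quad Y:=\delta a=X-\tfrac12(\eps^2t+d\ell)I .
$$
Since $U+\adj U=tI$, the two blocks of $\delta K$ are
$$
 -\eps^2\Big(\frac{tI}{s+1}+\frac{Y}{(s+1)^2}\Big),\qquad
 -\eps\Big(\frac{(z_{jk})}{s+1}+\frac{Y}{(s+1)^2}\Big)b_{*2}.
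$$
For real numbers $f$, $g$, a residue calculation gives
$$
 \Big\|\frac{f}{s+\phi}+\frac{g}{(s+\phi)(s+1)}\Big\|_2^2=\frac{N(f,g)}{2\phi},\qquad N(f,g):=f^2+\frac{2fg+g^2}{d}.
$$
Let $(\mu_1,\mu_2):=(1,\mu)$ and $(q_1,q_2):=(\eps^2,d^2/\eps^6)$. After division by the common factor $\eps^4/(2\phi)$, the forms (\ref{h1}) and (\ref{Mforms}) converge, as $\theta\to\infty$, to
\begin{align}
 h_\infty&=\textstyle\sum_{j,k}\mu_j\big(N(tI_{jk},Y_{jk})+q_kN(z_{jk},Y_{jk})\big),\label{hinf}\\
 \mathfrak m_1&=\textstyle\sum_{j,k}\mu_j\big(U_{jk}^2+\phi(1+q_k)(\adj U)_{jk}^2\big),\qquad
 \mathfrak m_2=\sum_{j,k}\mu_jq_kV_{jk}^2 .\label{minf}
\end{align}

The symplectic matrices of order two are those of unit determinant. Hence every controller with $\det b_2>0$ is taken by a unique transformation (\ref{gauge}) to the eight-dimensional slice
$$
 \mL:=\{u:\ b_2=(1+\ell/2)b_{*2},\ \ell>-2\}.
$$
We call this smooth map \textit{normalization}. Affine coordinates on $\mL$ are given by
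\begin{equation}\label{coord}
 \ell,\qquad X,\qquad \bz:=(t,z_{22},z_{12},z_{21}).
\end{equation}
These linear functions vanish on the tangent space $\{X=0,\ U=V,\ \Tr U=0\}$ of $\cO$. Therefore, the derivative of normalization at $u_*$ preserves them. By Lemma~\ref{lem:hess}, $h$ is positive definite on the directions of $\mL$. In particular, $\d_R^2E(u_*)\succ0$.

\section{Instability under every order of updates}\label{sec:div}

The following theorem shows that no choice of order improves the bound of Theorem~\ref{th:damp} by more than a constant factor.

\begin{theorem}\label{th:div}
There is an absolute constant $\kappa$ for which there exist exactly separated problems with PR plants, $n=m_2=p=2$ and arbitrarily large $\Lambda>\kappa$, having the following properties. At the optimum, $\d_R^2E\succ0$, $Q_{22}\succ0$ and $\Phi=0$. Call a schedule admissible if its sizes $\tau_2$ lie in $\{0\}\cup[\kappa/\Lambda,1]$ and are nonzero infinitely often. Then, for some $\bar e>0$:

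{\rm (a)} For every admissible schedule and Lebesgue almost every initial controller, the trajectory breaks down or reaches an excess cost above $\bar e$.

{\rm (b)} There is an open set of initial controllers, with $u_*$ in its closure, from which this happens under all admissible schedules, including those chosen adaptively.

{\rm (c)} For all but finitely many $\alpha\in[\kappa/\Lambda,1]$ and every admissible schedule with sizes in $\{0,\alpha\}^3$, the initial controllers from which the cost converges to its minimum form a null set.
\end{theorem}

Parts (a) and (b) cover the undamped scheme in any order, periodic or not, which keeps updating $b_2$.

\begin{proof}
Take (\ref{family}) with $\mu=1/q_2$. We construct a cone which is preserved by all admissible steps and stretched by those which update $b_2$. We begin with the linearization of (\ref{step}) at $u_*$ in the limit $\theta\to\infty$. Its undamped Newton update minimizes $h_\infty$ over $X$. Since the forms (\ref{minf}) are diagonal, an undamped gain update subtracts from each entry of $U$ or $V$ the partial derivative of $h_\infty/2$ in that entry, divided by the coefficient of its square in (\ref{minf}). The pairs of indices $(1,2)$, $(2,1)$ and the diagonal entries form three decoupled groups.

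\emph{Off-diagonal entries.} For $j\ne k$, the relevant part of (\ref{hinf}) is
$$
 \mu_j\big(q_kz_{jk}^2+2q_kz_{jk}X_{jk}/d+(1+q_k)X_{jk}^2/d\big).
$$
The updates of $R$, $b_1$ and $b_2$ are, respectively,
$$
 X_{jk}^+=-\frac{q_kz_{jk}}{1+q_k},\qquad
 z_{jk}^+=(1-\lambda_k)z_{jk}-\lambda_k\frac{X_{jk}}{d},\qquad
 z_{jk}^+=-\frac{X_{jk}}d,
$$
where $\lambda_k:=q_k/(d+\phi q_k)\in(0,1/\phi)$. For $\eps\le1/4$, we have $3/d<1.55$ and $\lambda_k<16/15$, so that $2|1-\lambda_k|+3\lambda_k/d<2$. Thus, if
\begin{equation}\label{box}
 |X_{jk}|\le3,\qquad |z_{jk}|\le2\qquad(j\ne k),
\end{equation}
then the first two updates give $|X_{jk}^+|<3$ and $|z_{jk}^+|<2$.

\emph{Diagonal entries.} Write $\rho:=X_{11}$ and $z:=z_{22}=U_{11}+V_{22}$. As $\eps\to0$, the diagonal part of (\ref{hinf}) converges coefficientwise to
$$
 t^2+z^2+\rho^2+\ell^2+\rho(t-z)-\ell(t+z).
$$
The coefficients of $U_{11}^2$, $U_{22}^2$ in $\mathfrak m_1$ tend to $2$, $1$. Those of $V_{11}^2$, $V_{22}^2$ in $\mathfrak m_2$ equal $\eps^2$, $1$. Set $\ell=1$. The limiting increments of $U_{11}$ and $U_{22}$ are then $(1-t-z)/2$ and $(1-\rho)/2-t$. Hence the updates of $R$ and $b_1$ tend to
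$$
 \rho^+=\frac{z-t}2\qquad\text{and}\qquad t^+=1-\frac{t+z+\rho}2,\quad z^+=\frac{1+z-t}2 .
$$
The five inequalities on the left below together imply the stronger ones on the right:
\begin{equation}\label{poly}
\begin{array}{l@{\qquad\quad}l}
 |\rho|\le0.4, & |\rho^+|=|z-t|/2\le0.39,\\[2pt]
 |z-t|\le0.78, & |z^+-t^+|=|z-\frac12+\frac\rho2|\le0.75,\\[2pt]
 |z-\frac12|\le0.55, & |z^+-\frac12|=|z-t|/2\le0.39,\\[2pt]
 t+z\le1.9, & t^++z^+=\frac32-t-\frac\rho2\le1.88,\\[2pt]
 t\ge-0.18, & t^+=1-(t+z+\rho)/2\ge-0.15 .
\end{array}
\end{equation}

\emph{The cone.} The inequalities (\ref{box}) and the left column of (\ref{poly}) define a product $\Pi_0\times\Pi_1$ of compact convex polytopes for $X$ and $\bz$. It does not depend on $\eps$ and contains the origin in its interior. In the coordinates (\ref{coord}), let
$$
 \cK:=\{(\ell,X,\bz):\ \ell\ne0,\ (X,\bz)/\ell\in\Pi_0\times\Pi_1\}.
$$
For all small $\eps$, we have shown the following on the section $\ell=1$ of $\cK$.
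\begin{itemize}
\item[(I)] The undamped update of $R$ puts $X^+$ in the interior of $\Pi_0$, and that of $b_1$ puts $\bz^+$ in the interior of $\Pi_1$.
\end{itemize}
On the same section, the undamped update of $b_2$ changes $V_{11}$ by
$$
 -\eps^{-2}\big(1-(t+z)/2+o(1)\big)\le-1/(25\eps^2),
$$
because $t+z\le1.9$. Of the coordinates (\ref{coord}), only $\ell$ involves $V_{11}$. The increments of all other entries of $X$, $U$, $V$ are bounded by an absolute constant. Hence, for an absolute constant $\kappa_1$ and any $\tau\in[0,1]^3$,
$$
 \|(X^+,\bz^+)\|\le\kappa_1,\qquad \ell^+\le\kappa_1-\tau_2/(25\eps^2).
$$
If $\tau_2\ge\kappa\eps^2/5$, then $\ell^+\le\kappa_1-\kappa/125$. Since the origin is interior to $\Pi_0\times\Pi_1$, a sufficiently large absolute constant $\kappa$ gives a second property on the section.
\begin{itemize}
\item[(II)] Every step with $\tau_2\ge\kappa\eps^2/5$ has its image in the interior of $\cK$, with $|\ell^+|>2$.
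\end{itemize}
Fix a small $\eps$ with $3/\eps^2>\kappa$. Properties (I), (II) are strict inequalities on compact sets of vectors and step sizes. They therefore hold for a large finite $\theta$, which we now fix. By (\ref{Lam}), property (II) applies whenever $\tau_2\ge\kappa/\Lambda$.

\emph{The nonlinear scheme.} Since $\cF_\tau$ commutes with (\ref{gauge}), we may normalize after every step. Let $\cU$ be a small closed ball about $u_*$ in $\mL$, and let $u,u'\in\cU$ satisfy $u-u'\in\cK$. The difference of their images is obtained by applying an average of Jacobians to $u-u'$. For small $\cU$, this average is close to the Jacobian at $u_*$, uniformly in $\tau$. Hence (I), (II) hold for such differences, scaled to $\ell=1$.

A step with $\tau_2=0$ stays in $\mL$ and preserves $\ell$ exactly. The $X$-component of the new difference is a convex combination of the old one and the one produced by the undamped update of $R$. The same holds for $\bz$ and $b_1$. By (I) and the product structure, the difference stays in $\cK$ for all $\tau_0,\tau_1\in[0,1]$. By (II), every other admissible step keeps it in $\cK$ and at least doubles its coordinate $|\ell|$. Consequently, \emph{two trajectories with the same admissible schedule and with initial difference in $\cK$ cannot both remain in $\cU$.}

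By Lemma~\ref{lem:local}, there is $\bar e>0$ such that every controller with $e\le\bar e$ has $\det b_2>0$ and normalizes into $\cU$. For a fixed schedule, the points of $\cU$ whose normalized trajectories remain in $\cU$ form a closed set. It meets each line parallel to the $\ell$-axis at most once, and so it is null by Fubini's theorem. Its preimage under normalization is also null, since $\{\det b_2>0\}$ is diffeomorphic to the product of $\mL$ and the symplectic group. This proves (a).

For (b), compare with the constant trajectory $u'=u_*$. The required set consists of the stabilizing controllers which normalize into the interior of $\cU\cap(u_*+\cK)$.

For (c), consider the seven nonzero vectors $\tau\in\{0,\alpha\}^3$. For each of them, the Jacobian determinant of $\cF_\tau$ at $u_*$ is a polynomial in $\alpha$ which equals $1$ at $\alpha=0$. Exclude its finitely many roots. The rational map $\cF_\tau$ is then a local diffeomorphism outside a null set, so that preimages of null sets are null. If the cost converges to its minimum, then some iterate belongs to the exceptional set of (a) for the corresponding tail of the schedule. The initial controller thus lies in a countable union of null sets.
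\end{proof}

\section{A lower bound for arbitrary alternation}\label{sec:slow}

One might replace the updates (\ref{step}) by line searches, over-relaxation, or exact minimization over both gains at once. To cover all of these, call a finite sequence of stabilizing controllers \textit{alternating} if each member arises from its predecessor by an arbitrary change of $R$ alone, an arbitrary change of $b$ alone, or a transformation (\ref{gauge}).

The obstruction is visible in (\ref{onemode}). A change of $R$ preserves the sum of the two eigenvalues of $a$, and a change of $b$ preserves their difference up to sign. If the cost holds one eigenvalue almost fixed, the other can only move in small steps.

\begin{theorem}\label{th:slow}
There are a PR plant with $n=m_2=p=2$ and a constant $\kappa'>0$ with the following property. For every $\mu\ge1$, the problem with $D_0=\diag(1,\sqrt\mu)$ and $C_0=D_0/2$ is exactly separated, with $u_*$ and $\Lambda$ independent of $\mu$. For every such $\mu$ and every $M\ge1$, there is an open set of controllers $u_0$, with $u_*$ in its closure, such that any alternating sequence $u_0,\ldots,u_k$ satisfying
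$$
 \max_je(u_j)\le Me(u_0),\qquad e(u_k)\le e(u_0)/2
$$
contains at least $\kappa'\sqrt\mu/M$ changes of $b$ alone.
\end{theorem}

\begin{proof}
Take (\ref{family}) with $\eps=1/2$, and fix $\theta$ so that $\|\Xi-I\|_\infty\le1/2$. The plant does not depend on $\mu$. By (\ref{h1}), the form $h$ lies between two positive multiples of $h_\infty$, with factors independent of $\mu$. Since $N(f,g)\ge(d^{-1}-d^{-2})g^2$, there is $\gamma>0$, independent of $\mu$, such that
\begin{equation}\label{det}
 h\ge\gamma\big(|Y_{1\bullet}|^2+\mu|Y_{2\bullet}|^2\big)\ge2\gamma\sqrt\mu\,|\det Y| ,
\end{equation}
where $Y_{j\bullet}$ are the rows of $Y$.

Let $\beta_\mu>0$ be the minimum of $h$ over the directions of $\mL$ with $\Tr Y=1$, and let $v_\mu$ be the minimizer. The direction with $\ell=-1/d$, $X=\diag(1/2,-1/2)$ and $\bz=0$ has $Y=\diag(1,0)$, and it annihilates all terms of (\ref{hinf}) which contain $\mu$. Hence $\beta_\mu\le\bar\beta$ for a constant $\bar\beta$ independent of $\mu$.

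By (\ref{onemode}), every controller satisfies
\begin{equation}\label{chi}
 \chi:=(\Tr(a+I))^2=4\det(a+I)-4\det R .
\end{equation}
At a point $u_*+v$ of $\mL$, we have $a+I=Y+O(\|v\|^2)$ and $e=h(v)+O(\|v\|^3)$, with $h$ positive definite. In view of (\ref{det}), it follows that
\begin{equation}\label{two}
 e\ge\gamma\sqrt\mu\,|\det(a+I)|,\qquad e\ge\tfrac34\beta_\mu\chi
\end{equation}
near $u_*$ in $\mL$. All quantities in (\ref{two}) are invariant under (\ref{gauge}). By Lemma~\ref{lem:local}, these inequalities hold whenever $e\le\bar e$, for some $\bar e>0$ which depends on $\mu$.

Consider the open set where $e<\bar e/M$ and $e<\frac98\beta_\mu\chi$. It contains $u_*+\lambda v_\mu$ for all small $\lambda\ne0$. Let $u_0$ belong to this set, so that $e_0:=e(u_0)>0$ by (\ref{two}). Along the sequence, $\chi$ falls from above $\frac89e_0/\beta_\mu$ to at most $\frac23e_0/\beta_\mu$, and hence by at least $2e_0/(9\bar\beta)$.

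Changes of $R$ and transformations (\ref{gauge}) preserve $\chi$. A change of $b$ preserves $\det R$, so that, by (\ref{chi}) and (\ref{two}), it alters $\chi$ by at most $8Me_0/(\gamma\sqrt\mu)$. The assertion follows with $\kappa'=\gamma/(36\bar\beta)$.
\end{proof}

Descent methods correspond to $M=1$. The bound allows unlimited computation within each step and full knowledge of the optimal controller.

\section{Conclusion}

We have shown that the second order condition behind the Newton-like scheme can hold at a critical point exactly when the controller has at most as many state variables as inputs. For exactly separated problems, a reduced and damped version of the scheme converges locally, and its gain step of order $1/\Lambda$ cannot be enlarged in the worst case by reordering the updates. Alternation between the Hamiltonian and the gains has no uniform rate of descent, whatever updates are used.

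The convergence theorem is restricted to exactly separated problems, and a comparable bound for $\Phi\ne0$ remains to be found. For the undamped scheme, we have proved that almost every trajectory leaves a fixed sublevel set, but have not excluded a later return. Variants which refresh only one Gramian at a time are not covered by Theorem~\ref{th:div}, and methods which move $R$ and $b$ together, such as those of \cite{SVP,VPh}, are not covered by Theorem~\ref{th:slow}.

\appendix

\section{Minimizing sequences}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
If $e(u)=0$, then $K=K_*$ by (\ref{Z}). Hence some similarity $\sigma$ takes $(a,b,c)$ to the minimal realization (\ref{LQG}), which then satisfies (\ref{PR}) with both $\sigma J_0\sigma^\rT$ and $J_0$. Since (\ref{inj}) is injective, $\sigma$ is symplectic.

It remains to show that a sequence with $e(u_j)\to0$ converges to $u_*$ after transformations (\ref{gauge}). We have $Z_j\to0$ in $\cH_2$, and hence uniformly on compact subsets of the open right half-plane. Choose a large real $s_0$ at which $W$, $\Xi$ and $s_0I-a_*$ are nonsingular. By (\ref{Z}), the functions $K_j$ are eventually analytic on a fixed disc about $s_0$ and converge there uniformly to $K_*$. Their Taylor coefficients at $s_0$ therefore converge to $(-1)^kc_*(s_0I-a_*)^{-k-1}b_*$.

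The block Hankel matrix of the limiting coefficients has rank $n$. Thus, for large $j$, the function $K_j$ has McMillan degree $n$ and its realization is minimal. The Ho--Kalman construction \cite{K}, based on a fixed nonsingular minor of order $n$, is continuous in the coefficients. It gives similarities $\sigma_j$ after which $(a_j,b_j,c_j)\to(a_*,b_*,c_*)$.

The transformed realizations satisfy (\ref{PR}) with $\Theta_j=\sigma_jJ_0\sigma_j^\rT$, and the injectivity of (\ref{inj}) implies $\Theta_j\to J_0$. The map $T\mapsto TJ_0T^\rT$ into the antisymmetric matrices is a submersion at $I$. Hence $\Theta_j=T_jJ_0T_j^\rT$ with $T_j\to I$, and $T_j^{-1}\sigma_j$ are the required symplectic matrices.
\end{proof}

\section{Plants with a prescribed optimal controller}

\begin{proof}[Proof of Lemma~\ref{lem:plant}]
Put $A_f:=a_*-b_{*1}c_*$, and let $\wh P\succ0$ solve $A_f\wh P+\wh PA_f^\rT=-\theta I$. Since $\wh P$ is proportional to $\theta$, the linear equation
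$$
 \wh PC^\rT+J_0C^\rT J_3=b_{*2}
$$
has a unique solution for large $\theta$, with $C=O(1/\theta)$ and $\wh PC^\rT=O(1)$. Define
$$
 A:=A_f+b_{*2}C,\qquad B_2:=b_{*1},\qquad B':=J_0C^\rT J_3=b_{*2}-\wh PC^\rT,
$$
and consider the symmetric and antisymmetric matrices
$$
 S:=\theta I-\wh PC^\rT C\wh P,\qquad
 T:=-\big(AJ_0+J_0A^\rT+B'J_3B'^{\,\rT}+B_2J_2B_2^\rT\big).
$$
The Hermitian matrix $S+iT=\theta I+O(1)$ is positive definite for large $\theta$, and so it equals $LL^*$ for a complex matrix $L$ of order $n$. Let $B''$ have the columns ${\rm Im}\,L_{\bullet1},{\rm Re}\,L_{\bullet1},\ldots,{\rm Im}\,L_{\bullet n},{\rm Re}\,L_{\bullet n}$. Then
$$
 B''B''^{\,\rT}=S,\qquad B''(I_n\otimes\bJ)B''^{\,\rT}=T .
$$
With $B_1:=[B'\ \ B'']$, both conditions (\ref{PRplant}) hold.

Furthermore, $\wh PC^\rT+B_1D^\rT=b_{*2}$, and
\begin{align*}
 A\wh P+\wh PA^\rT&=-\theta I+b_{*2}C\wh P+\wh PC^\rT b_{*2}^\rT,\\
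 B_1B_1^\rT&=\theta I-b_{*2}C\wh P-\wh PC^\rT b_{*2}^\rT+b_{*2}b_{*2}^\rT .
\end{align*}
Their sum is the first equation in (\ref{ARE}), and $A-b_{*2}C=A_f$ is Hurwitz. For $C_0=-D_0c_*$, the second equation is solved by $\wh Q=0$, with gain $c_*$. The matrix $A_c=a_*+b_{*2}C$ is Hurwitz for large $\theta$. Hence (\ref{LQG}) is the prescribed controller.
\end{proof}

\end{document}
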